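# The Exponent of Checking Test Complexity for Almost All Read-Once Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—A checking test for a read-once function $f$ over a basis $B$ is a set of input vectors on which no other read-once function over $B$ agrees with $f$. Zubkov, Chistikov and Voronenko showed that $O(n\log n)$ vectors suffice for almost all such functions of $n$ variables over $\{\vee,\oplus\}$. They expected this order to be optimal and to persist for wider bases. We show that for every finite basis with constants, three degenerate families aside, almost all read-once functions have checking test complexity $n^{\alpha+o(1)}$, where $\alpha\in[1/2,1)$ is given by an explicit formula. A typical read-once function is therefore certified by far fewer vectors than it has variables. The exponent is about $0.815$ for $\{\wedge,\vee\}$, $\{\wedge,\vee,\neg\}$ and $\{\vee,\oplus\}$, and about $0.705$ for the basis of all two-variable functions.**

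***Keywords*—read-once Boolean function, checking test, complexity, teaching, cograph, random tree.**

## I. Introduction

In a checking problem, an object hidden in a black box is known to belong to a given class and is claimed to be a particular member of it. The task is to confirm or refute the claim with few questions. Since the claimed object is known in advance, the questions can be tailored to it, and a typical object may be much cheaper to check than the hardest one.

The objects of this paper are read-once functions. A Boolean function is *read-once* over a basis $B$ iff some formula over $B$ without repeated variables expresses it. Let $f(x_1,\ldots,x_n)$ be such a function, depending on all its variables. A *checking test* for $f$ is a set of input vectors on which $f$ differs from every other read-once function of $x_1,\ldots,x_n$ over $B$. These *alternatives* need not depend on all variables. The least size $T_B(f)$ of a test is the *checking test complexity* of $f$. In learning theory it is the length of a shortest teaching sequence for $f$ [12], that is, the number of membership queries needed to answer the equivalence query $f$ [3].

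The worst case is well understood. For the basis $B_l$ of all functions of at most $l$ variables, $l\ge2$, the maximum of $T_{B_l}(f)$ is $\Theta(n^l)$ [8], [17]. For typical functions, Zubkov, Chistikov and Voronenko [19] used cographs to prove the bound $(4+o(1))\,n\log_2 n$ over $\{\vee,\oplus\}$. They conjectured that its order cannot be improved, and that similar bounds hold for wider bases.

We determine the typical complexity up to a factor $n^{o(1)}$. As is customary, bases are allowed to contain constants. Call a finite basis *admissible* if it contains $0$ and $1$ and its other members are not all conjunctions of variables, not all disjunctions of variables, and not all affine. Each excluded basis has at most two read-once functions depending on $x_1,\ldots,x_n$, and their complexity is $n+1$. We also count the basis $\{\vee,\oplus\}$ of [19], without constants, as admissible.

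Put $\alpha(0)=1/2$. For $0<p<1$, let $\alpha(p)$ be the unique root in $(1/2,1)$ of

$$\frac{\Gamma\left(1-\frac1{2\alpha}\right)^2}{\Gamma\left(1-\frac1\alpha\right)}=1-\frac1p. \tag{1}$$

**Theorem 1:** Let $B$ be admissible, let $p(B)\in[0,1)$ be given by formula (4) below, and put $\alpha=\alpha(p(B))$. For every finite basis $B'\supseteq B$ and every $\eta>0$, almost all read-once functions $f$ of $n$ variables over $B$ satisfy

$$n^{\alpha-\eta}\le T_B(f)\le T_{B'}(f)\le n^{\alpha+\eta}.$$

Since $\alpha<1$, this confirms the expected upper bound for wider bases and refutes its optimality for read-once functions. The saving is specific to functions: an edge test for a cograph on $n$ vertices always has at least $2n-3$ edges (see [19]).

With fewer than $n$ vectors one cannot even exhibit, for every variable, two neighbouring vectors on which $f$ differs. We use a counting argument instead. The test flips $k$ variables at once and observes changes in $k$ disjoint subformulae of the alternative. Since no variable is repeated, each subformula must contain exactly one of the flipped variables. The $k$ observations can share vectors, because a single vector on which a conjunction is true verifies all its arguments.

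## II. Preliminaries and related results

A *restriction* of a function to a set of variables is obtained by substituting constants for the other variables. A function is *unate in* $x$ if it is nondecreasing or nonincreasing in $x$. It is *unate* if this holds for every variable.

A nonempty set $Q$ of variables is a *module* of $h$ if $h$ depends on $Q$ only through one Boolean function $h_Q$ of these variables, the *inner function*. Disjoint modules can be replaced by their inner functions simultaneously. The variables of a module that survive a restriction again form a module. If $h$ depends on some variable in $Q$, then $h_Q$ is unique up to negation.

A function of at least three variables is *prime* if its only modules are the singletons and the whole set. Conjunctions of literals, parities and their negations are called *flat*. We use two known results.

**Fact 1** (Kuznetsov [14], Ashenhurst [4]): A function depending on all its variables is expressed by a tree of prime and flat gates in which each variable labels one leaf and no two adjacent gates can be merged into one flat gate. The tree is unique up to moving negations. Let $X_v$ be the set of variables below a node $v$. The modules of the function are exactly the sets $X_v$ and the unions of sets $X_w$ over several children $w$ of a flat gate.

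In particular, a module that meets $X_v$ either contains $X_v$ or is contained in it. The prime gates of a read-once function over $B_l$ have at most $l$ inputs.

**Fact 2** (Chistikov [8]; Voronenko [16] for $l=2$): If $f$ is read-once over $B_l$, $l\ge2$, and depends on all its $n$ variables, then $T_{B_l}(f)\le 2^ln^l$.

Fix an admissible basis $B$. If it has constants, then its read-once functions are closed under restrictions. They include negation unless $B$ is monotone, and they always include $\wedge$ and $\vee$. Indeed, a non-affine function has a non-affine restriction to two variables. A nonconstant monotone function other than a conjunction restricts to $x\vee y$, and dually.

We distinguish two cases.

- In the *unate case*, all members of $B$ are unate, and $f$ is called *normalized* if it is monotone.
- In the remaining *binate case*, $f$ is *normalized* if $f(0,\ldots,0)=0$.

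If negation is unavailable, all nonconstant read-once functions are normalized. Otherwise, negating variables or the output preserves complexity, and every normalized function represents the same number of functions. Hence we consider only normalized functions.

Each of them has a unique tree with unnegated leaves and gates preserving $0$. The trees that occur are exactly those whose gates are normalized and read-once over $B$. We divide gates into three *sorts*:

| | Sort 1 | Sort 2 | Sort 3 | $m$ |
|---|---|---|---|---|
| unate case | disjunctions | conjunctions | prime | 1 |
| $\{\vee,\oplus\}$ | disjunctions | parities | none | 1 |
| other binate bases | non-affine flat | parities | prime | 2 |

Put $\chi=1$ if gates of sort 2 exist, and $\chi=0$ otherwise. Let $\Pi(u)=\sum\pi_ru^r/r!$, where $\pi_r$ is the number of gates of sort 3 on $r$ labeled inputs. This is a polynomial. Let $S(z)$ be the exponential generating function of all trees, and $S_i(z)$ that of trees whose root has sort $i$. With $\operatorname{ex}(u)=e^u-1-u$ we have

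$$\begin{gathered}S=z+S_1+S_2+S_3,\\ S_1=\operatorname{ex}(mS-S_1),\quad S_2=\chi\operatorname{ex}(S-S_2),\quad S_3=\Pi(S).\end{gathered} \tag{2}$$

For $m=2$ this reflects that each input of a gate of sort 1 has two possible polarities, one of which is forbidden when the child also has sort 1. Solving for $S_1$ and $S_2$ gives $S=z+D(S)$, where

$$D(u)=mu-\ln(1+mu)+\chi\,(u-\ln(1+u))+\Pi(u).$$

Let $\sigma$ be the positive root of $D'(\sigma)=1$, and put $\rho=\sigma-D(\sigma)$. Once absent sorts are deleted, (2) is a nonlinear, strongly connected, aperiodic system. Its right-hand sides are entire functions with nonnegative coefficients. By the Drmota–Lalley–Woods theorem [11], applied to the series $S_i/z$, its solution has a square-root singularity at the radius of convergence. This radius is therefore $\rho$, and

$$S(\rho)=\sigma,\qquad [z^n]S=\Theta(\rho^{-n}n^{-3/2}). \tag{3}$$

A *kind* is one of the sets $K=\{0\}$ and $K=\{1\}$ in the unate case, and the single set $K=\{0,1\}$ in the binate case. Two variables of a function are *$K$-adjacent* if some restriction to them takes some value from $K$ exactly once. For monotone functions this restriction is $x\vee y$ when $K=\{0\}$ and $x\wedge y$ when $K=\{1\}$. In the binate case it is any non-affine function.

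Let $\Pi_K$ be the part of $\Pi$ counting gates whose first two inputs are not $K$-adjacent. Put $D_K(u)=\chi(1+u)^{-2}+\Pi_K''(u)$ and

$$p_K=\frac{D_K(\sigma)}{D''(\sigma)},\qquad p(B)=\max_K p_K. \tag{4}$$

Since $D''(u)-D_K(u)\ge m^2(1+mu)^{-2}$, we have $p(B)<1$.

We now turn to earlier work. Testing against read-once alternatives was introduced by Voronenko [16]. The worst-case complexity is $\binom n2+n+1$ for $B_2$ [15] and linear for $\{\wedge,\vee,\neg\}$ [10]. Individual upper bounds for $B_2$, all of them at least linear, were given in [18] and underlie [19].

Sublinear tests were known for particular functions over $\{\wedge,\vee\}$ [7], [9]. For example, almost all functions with a read-once disjunctive normal form have complexity asymptotic to $n/\ln n$ over this basis [9]. We know of no earlier sublinear bound for almost all read-once functions over any basis. Sharing vectors between the inputs of a gate is a classical device for detecting stuck-at faults in circuits without fan-out [6], [13]. There the tree is known, whereas our alternatives may have any tree.

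The function $\alpha(p)$ is due to Adhikari, Borga, Budzinski, Da Silva and Sénizergues [1]. Their equation turns into (1) by the duplication formula. They proved that the largest clique of a cograph built from a uniform binary tree with independent signs has a scaling limit of order $n^{\alpha(p)}$. Our trees and recursions fall outside their theorem, so Section IV derives the exponent directly. The idea of comparison with power laws appears in [1]. The monotonicity principle we combine it with is standard for recursive distributional equations [2].

## III. A combinatorial argument on trees

We first cut the tree of $f$ into small blocks and define three characteristics $W$, $V$ and $H$ of the tree of blocks. This section and the next find their typical values. Section V bounds checking test complexity from above by $W$, and from below by $V$ and $H$.

**Remark 1:** All statements about *almost all* functions refer to the uniform distribution on the read-once functions over $B$ that depend on all of $x_1,\ldots,x_n$. Different formulae for one function are not counted separately.

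A *cut node* is a non-root node of sort 1. In the binate case we require in addition that all its siblings are leaves, and that the gate of its parent is not unate in the corresponding input. Removing the edges above all cut nodes splits the tree into *blocks*.

A block $b$ is identified with its top node. Its inputs are its own variables and its *holes*, which are the top nodes of the blocks just below it. It computes a function $h_b$ depending on all these inputs. Fix a kind $K$ and write "adjacent" for "$K$-adjacent". We need two observations.

**(A)** Variables lying below different inputs of a gate or block are adjacent in $f$ iff these inputs are adjacent in the gate or block.

Indeed, consider restrictions that depend on both arguments. Those of $f$ and those of the gate or block are the same up to negating inputs and output, and no negations arise in the unate case.

**(B)** Let $w,w'$ be adjacent holes of $b$, and let $\beta,\beta'\in K$. Then some restriction of $h_b$ to $w,w'$ takes at $(\beta,\beta')$ a value from $K$ that it takes nowhere else.

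In the unate case this is the definition. In the binate case, start from any non-affine restriction. The parent of $w$ acts in it as the identity or as negation. Changing the leaves of this parent switches between the two, and the same can be done independently for $w'$.

For a block $b$ with holes $w_1,\ldots,w_r$ and numbers $t_1,\ldots,t_r\ge0$, put

$$C_b(t)=\sum_i t_i-\max_{w_i,w_j\text{ adjacent}}\min(t_i,t_j).$$

Empty maxima are $0$. The function $C_b$ is positively homogeneous and is at least $\max t_i$. It is also nondecreasing, being a minimum of sums in which at most one pair $t_i+t_j$ is replaced by $\max(t_i,t_j)$.

Fix $\varepsilon\in(0,1)$. Let $t_{(2)}$ be the second largest of the $t_i$, or $0$ if $r<2$. Define

$$\Phi_b^+(t)=1+C_b(t)+\varepsilon t_{(2)}.$$

Let $\Phi_b^-(t)$ be the largest of the numbers $t_i$ and of the sums $t_i+t_j$ over distinct non-adjacent holes. Finally, define recursively

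$$\begin{aligned}
W(b)&=\Phi_b^+(W(w_1),\ldots,W(w_r)),\\
V(b)&=\max\{1,\ \Phi_b^-(V(w_1),\ldots,V(w_r))\},\\
H(b)&=1+\max_i H(w_i).
\end{aligned}$$

We call $H(b)$ the *height* of $b$. Note that $W(b)\ge H(b)$. The values at the root are written $W_K(f)$, $V_K(f)$ and $H(f)$.

Let $U(z,y)$ be $z$ plus the exponential generating function of blocks, where $z$ marks variables and $y$ marks holes. Let $P(z,y)$ be the part counting blocks whose top gate has sort 1. Put $Y=S_1$ and $\tau=Y(\rho)$. Holes can be filled with arbitrary trees whose roots have sort 1, so

$$S=U(z,Y),\qquad Y=P(z,Y).$$

**Lemma 1:** The series $U$ and $P$ converge in a neighbourhood of $(\rho,\tau)$, and $P_y(\rho,\tau)=1$.

*Proof:* Write (2) as $\mathbf S=\mathbf F(z,\mathbf S)$ with $\mathbf S=(S_i)$. The series of blocks, classified by the sort of the top gate, satisfy $\mathbf U=\tilde{\mathbf F}(z,y,\mathbf U)$. Here $\tilde{\mathbf F}$ arises from $\mathbf F$ by replacing $S_1$ with $y$ wherever it stands for a cut node. Such places exist, since a binate basis provides a gate of sort 2 or 3 that is not unate.

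Let $J$ and $\tilde J$ be the Jacobian matrices of the two systems with respect to the unknowns, taken at $z=\rho$, $y=\tau$ and the point $\mathbf S(\rho)$. For $0<z<\rho$, the positive vector $\mathbf S'$ satisfies $\mathbf S'\ge\mathbf F_{\mathbf S}\mathbf S'$. Hence $J$ has spectral radius at most $1$. Moreover, $J$ is irreducible, $0\le\tilde J\le J$ and $\tilde J\ne J$. By the Perron–Frobenius theorem, $\tilde J$ has spectral radius less than $1$.

Take a positive vector $\mathbf v$ with $\tilde J\mathbf v<\mathbf v$. For small $\delta>0$, the vector $\mathbf a=\mathbf S(\rho)+\delta\mathbf v$ satisfies $\tilde{\mathbf F}(z,y,\mathbf a)<\mathbf a$ at $(\rho,\tau)$, and therefore also for some $z>\rho$, $y>\tau$. Iterating the system from zero gives $\mathbf U(z,y)\le\mathbf a$.

Finally, $(1-P_y)Y'=P_z$. As $z\uparrow\rho$, the right-hand side stays bounded while $Y'\to\infty$. ■

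Let $\mathbf f$ be the random tree that equals each tree on $x_1,\ldots,x_n$ with root of sort 1 with probability $\rho^n/(n!\,\tau)$. Ignore the names of variables. Then the equation $Y=P(z,Y)$ says that $\mathbf f$ consists of a random top block $\mathbf b$ whose holes contain independent copies of $\mathbf f$.

Thus the blocks of $\mathbf f$ form a Galton–Watson tree. The number $r$ of holes of $\mathbf b$ has generating function $P(\rho,\tau u)/\tau$. By Lemma 1 it has mean $1$ and an exponential moment. Blocks with exactly two holes exist, so $P_{yy}(\rho,0)>0$ and $\mu=\mathbf E\binom r2>0$.

**Lemma 2:** The expected number of non-adjacent pairs of holes of $\mathbf b$ is $p_K\mu$.

*Proof:* The series $S''$ and $S_i''$ count trees with two distinguished variables. Let $N$ and $N_i$ be their parts in which these variables are not adjacent. Differentiating (2) twice gives

$$S_1''=mS\,(mS''-S_1'')+\frac{m^2S'^2}{1+mS}.$$

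The last term counts pairs that meet at the root. Let $\kappa=1$ if the inputs of a gate of sort 1 are non-adjacent, and $\kappa=0$ otherwise. By (A), the same equation holds with $N,N_1$ in place of $S'',S_1''$ and with the last term multiplied by $\kappa$. Thus

$$N_1=\frac{m^2S}{1+mS}\,N+\frac{\kappa m^2}{(1+mS)^2}\,S'^2. \tag{5}$$

Treating sorts 2 and 3 in the same way and adding, we obtain

$$N=D'(S)N+D_K(S)S'^2,\qquad S''=D'(S)S''+D''(S)S'^2.$$

As $z\uparrow\rho$, it follows that $N/S''\to p_K$ and $S'^2=o(S'')$. Then (5) and its analogue for $S_1''=Y''$ give $N_1/Y''\to p_K$.

Now let $P^*$ be the part of $P_{yy}$ counting non-adjacent pairs of holes. The block decomposition and (A) give

$$(1-P_y)Y''=P_{yy}Y'^2+O(Y'),\qquad (1-P_y)N_1=P^*Y'^2+O(Y').$$

Hence $P^*/P_{yy}=p_K$ at $(\rho,\tau)$, which is the claim. ■

The next lemma passes from $\mathbf f$ to trees with exactly $n$ variables.

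**Lemma 3:**

(a) In almost all trees, every block has $O(\log n)$ inputs.

(b) If $0<s<1$ and $\mathbf E\,W_K(\mathbf f)^s<\infty$, then almost all trees have $W_K\le n^{1/(2s)}\log n$.

(c) Let $R$ be $V_K$ or $H$, and put $\pi=\mathbf P(R(\mathbf f)>k)$. The fraction of trees with $R\le k$ is $O(n^{3/2}e^{-c\pi^2n})$, where $c>0$ and the implied constant do not depend on $k$.

*Proof:* Replacing the subtree of a marked block by a new variable leaves a valid tree. So the series of the possible surroundings of such a subtree is bounded by $S'$ coefficientwise. By (3),

$$[z^n]S'=\Theta(\rho^{-n}(n+1)^{-1/2}),\qquad [z^n]S'^2=O(\rho^{-n}).$$

(a) Let $U_\Delta$ be the part of $U$ of total degree at least $\Delta$. Lemma 1 gives $U_\Delta(\rho,\tau)=O(e^{-c\Delta})$. Trees with such a block marked are bounded by $S'\,U_\Delta(z,Y)$. Their fraction is therefore $O(n^{3/2}e^{-c\Delta})$.

(b) For every $i$ we have $\Phi_b^+(t)\le1+t_i+2\sum_{j\ne i}t_j$. Distinguish a variable $x$, and let $\ell$ be the number of blocks on the path to it. Then $W_K(f)\le \ell+2\sum W(w)$, where $w$ runs over those holes of these blocks that do not lead to $x$. Hence

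$$W_K(f)^s\le \ell+2\sum W(w)^s .$$

Let $Y_s$ be the series $Y$ with each tree weighted by $W^s$, so that $Y_s(\rho)<\infty$. Summed over all pairs $(f,x)$, the right-hand side has generating function at most

$$S'^2+2S'\,\bigl(U_{yz}(z,Y)+U_{yy}(z,Y)S'\bigr)\,Y_s .$$

Its coefficients are $O(\rho^{-n})$, while the pairs themselves are counted by $S'$. Thus the mean of $W_K(f)^s$ is $O(\sqrt n)$. Markov's inequality gives the claim.

(c) Assume $\pi>0$. Let $G$ be the part of $Y$ with $R\le k$, so that $G(\rho)=\tau(1-\pi)$. Since $R$ does not increase on passing to a hole, we have $P(z,G)=G+E$, where $E$ has nonnegative coefficients.

The function $P(\rho,y)-y$ has a double zero at $\tau$, and its second derivative is at least $P_{yy}(\rho,0)$. So $E(\rho)\ge2c_1\pi^2$ for a constant $c_1>0$. For a small constant $c_2>0$, the point $z_1=\rho(1+c_2\pi^2)$ satisfies $P(z_1,\tau)<\tau+c_1\pi^2$.

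Let $G_d$ and $E_d$ be the truncations at degree $d$, with $d$ so large that $E_d(\rho)\ge c_1\pi^2$. We have $G_d+E_d\le P(z,G_d)$ coefficientwise. Hence $G_d(z)\ne\tau$ for all $z\in[\rho,z_1]$. As $G_d(\rho)<\tau$, continuity gives $G_d(z_1)<\tau$, and so $G(z_1)\le\tau$.

The series of all trees with $R\le k$ is bounded by $U(z,G)$. Its $n$th coefficient is at most $U(z_1,\tau)z_1^{-n}$. It remains to compare this with (3). ■

## IV. Typical values of the characteristics

To apply Lemma 3 we need the tails of $W_K(\mathbf f)$ and $V_K(\mathbf f)$. We find them by applying one step of each recursion to a power law. For $0<s<1$ and $c\ge0$ put

$$\Lambda_s(c)=2s^2\iint_{0<y\le x\le1<x+cy}(xy)^{-1-s}\,dx\,dy.$$

The domain lies within $x>1/(1+c)$, $cy>1-x$. It follows that $\Lambda_s(c)=O((1+c)^3)$, that $\Lambda_s$ is continuous, and that $\Lambda_s(0)=0$. The beta integral, continued analytically, gives

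$$\Lambda_s(1)=s\int_0^1x^{-1-s}\bigl((1-x)^{-s}-1\bigr)\,dx=1-\frac{\Gamma(1-s)^2}{\Gamma(1-2s)}.$$

This number is the area of $\{u,v\ge1:\ u^{-1/s}+v^{-1/s}>1\}$, so it increases strictly with $s$. It equals $1$ at $s=1/2$ and tends to infinity as $s\to1$.

Consequently, (1) has a unique root in $(1/2,1)$, and $\alpha(p)$ is continuous and increasing on $[0,1)$. Write $p=p_K$ and $\theta=1/(2\alpha(p))$. Then $p\Lambda_s(1)-1$ has the sign of $s-\theta$.

**Lemma 4:** Let $Z_1,Z_2,\ldots$ be independent of each other and of $\mathbf b$, with $\mathbf P(Z_i>t)=t^{-s}$ for $t\ge1$. Put $\mathbf Z=(Z_1,\ldots,Z_r)$ and $q=t^{-s}$. As $t\to\infty$,

$$\begin{aligned}
\mathbf P(\Phi^-_{\mathbf b}(\mathbf Z)>t)&=q+\mu\bigl(p\Lambda_s(1)-1+o(1)\bigr)q^2,\\
\mathbf P(\Phi^+_{\mathbf b}(\mathbf Z)>t)&=q+\mu\bigl(p\Lambda_s(1+\varepsilon)+(1-p)\Lambda_s(\varepsilon)-1+o(1)\bigr)q^2.
\end{aligned}$$

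*Proof:* Let $\Phi$ be either function. We have $\Phi\ge\max Z_i$ and

$$\mathbf P(\max Z_i>t)=\mathbf E\,(1-(1-q)^r)=q-\mu q^2+O(q^3).$$

It remains to estimate the probability that $\max Z_i\le t<\Phi$. Blocks with $r\le1$ contribute $O(t^{-1-s})=o(q^2)$.

Fix a block with $r\ge2$, and suppose that the two largest values are $Z_i=tx\ge Z_j=ty$. The density of $(Z_i/t,Z_j/t)$ is $q^2s^2(xy)^{-1-s}$ for $x,y\ge1/t$. For fixed $x$ and $y$, the other variables are $o(t)$ in probability, so $\Phi/t\to x+cy$. The constant $c$ is as follows:

- for $\Phi^-$, it is $1$ on non-adjacent pairs and $0$ on adjacent pairs;
- for $\Phi^+$, it is $1+\varepsilon$ on non-adjacent pairs and $\varepsilon$ on adjacent pairs.

In all cases $\Phi/t\le x+(r+1)y$. By dominated convergence, the unordered pair $\{i,j\}$ contributes $(\Lambda_s(c)+o(1))q^2$. The whole block contributes at most $\binom r2\Lambda_s(r+1)q^2=O(r^5q^2)$, uniformly in $t$. We may therefore average over $\mathbf b$ and apply Lemma 2. ■

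**Lemma 5:** If $\theta<s<1$, then $\mathbf P(V_K(\mathbf f)>t)=\Omega(t^{-s})$. If $0<s<\theta$ and $\varepsilon$ is small enough, then $\mathbf P(W_K(\mathbf f)>t)=O(t^{-s})$.

*Proof:* We use the following comparison principle. Let a recursion on blocks be given by nondecreasing maps $\Phi_b$. Suppose that $\Phi_{\mathbf b}$, applied to independent copies of a random variable $Z^*$, is stochastically at most $Z^*$. Then the value of the recursion on $\mathbf f$ is stochastically at most $Z^*$. The same holds with "at least".

To see this, put independent copies of $Z^*$ at the blocks of generation $d$ and evaluate upwards. The result obeys the inequality by induction on $d$. Since $\mathbf f$ is finite, the result equals the true value with probability tending to $1$ as $d\to\infty$.

Let $s>\theta$. By Lemma 4 there is $t_0\ge1$ such that $\mathbf P(\Phi^-_{\mathbf b}(\mathbf Z)>t)\ge t^{-s}$ for $t\ge t_0$. Thus $\max\{t_0,\Phi^-_{\mathbf b}(\mathbf Z)\}$ is stochastically at least $Z_1$. The recursion $\max\{t_0,\Phi^-_b\}$ has the value $t_0V_K(\mathbf f)$. This proves the first claim.

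Let $s<\theta$. For small $\varepsilon$, Lemma 4 gives $t_0\ge1$ such that $\mathbf P(\Phi^+_{\mathbf b}(\mathbf Z)>t)\le t^{-s}$ for $t\ge t_0$. The variable $W=W_K(\mathbf f)$ is finite and unbounded. Choose $k\ge1$ such that $\delta=\mathbf P(W>k)\le t_0^{-s}$, and put $t_1=\delta^{-1/s}\ge t_0$. With $Z_1$ independent of $W$, define

$$Z^*=\begin{cases}W,& W\le k,\\ kt_1Z_1,& W>k.\end{cases}$$

Then $Z^*$ is stochastically at most $kZ_1$, and their tails coincide from $kt_1$ onwards. Let $\Phi^*$ be $\Phi^+_{\mathbf b}$ applied to independent copies of $Z^*$. We check that $\mathbf P(\Phi^*>x)\le\mathbf P(Z^*>x)$ in three ranges.

- Let $x\le k$. Replacing the copies of $Z^*$ by the underlying copies of $W$ does not change the event, because $\Phi_b^+$ is at least each of its arguments. Its probability is thus $\mathbf P(W>x)=\mathbf P(Z^*>x)$.
- Let $k<x<kt_1$. Then $\mathbf P(\Phi^*>x)\le\mathbf P(\Phi^*>k)=\delta=\mathbf P(Z^*>x)$.
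- Let $x\ge kt_1$. Since $\Phi^+_b(k\mathbf Z)\le k\Phi^+_b(\mathbf Z)$, we get $\mathbf P(\Phi^*>x)\le(x/k)^{-s}=\mathbf P(Z^*>x)$.

Hence $W$ is stochastically at most $Z^*$. ■

**Theorem 2:** For every $\eta>0$ and all sufficiently small $\varepsilon$, almost all trees satisfy

$$W_K\le n^{\alpha(p_K)+\eta},\qquad H\ge n^{1/2-\eta},$$

and, if $p_K>0$, also $V_K\ge n^{\alpha(p_K)-\eta}$.

*Proof:* For any $s<\theta$ and small $\varepsilon$, Lemma 5 gives $\mathbf E\,W_K(\mathbf f)^s<\infty$. The first bound follows from Lemma 3(b) with $s$ close to $\theta$.

For $V_K$, take $k=n^{\alpha(p_K)-\eta}$ and $s\in(\theta,1)$ with $s(\alpha(p_K)-\eta)<1/2$. By Lemma 5, the quantity $\pi^2n$ in Lemma 3(c) is at least a positive power of $n$.

For $H$, take $k=n^{1/2-\eta}$ and apply Lemma 3(c) with Kolmogorov's estimate [5]. It states that a critical Galton–Watson tree with finite positive offspring variance survives $k$ generations with probability $\Theta(1/k)$. ■

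## V. Bounds on checking test complexity

The bounds of this section hold for every normalized function $f$. We begin with the lower ones.

**Lemma 6:** We have $T_B(f)\ge V_K(f)-1$ and $T_B(f)\ge(H(f)-1)/2$.

*Proof:* By (A) and induction, $f$ has a set $A$ of $V_K(f)$ pairwise non-adjacent variables.

Consider the unate case with $K=\{1\}$; the other kind is dual. For each $x\in A$, a test must distinguish $f$ from $f|_{x=0}$. So it contains a vector on which $f=1$ and on which setting $x=0$ changes the value. If one vector served both $x$ and $y$, the restriction to $x,y$ at this vector would be $x\wedge y$. Hence the test has at least $|A|$ vectors.

In the binate case, no monomial in the polynomial of $f$ over $\mathrm{GF}(2)$ contains two variables of $A$. Thus $f=f_0\oplus\bigoplus_{x\in A}xf_x$, where $f_0$ and the $f_x$ do not depend on $A$. Setting the variables of $A'\subseteq A$ to zero adds $\bigoplus_{x\in A'}xf_x$ to $f$. On fewer than $|A|-1$ vectors, linear dependence makes this sum vanish for some nonempty proper subset $A'$. The resulting alternative differs from $f$ and is not detected. It is read-once over $B$ even for $B=\{\vee,\oplus\}$, since $0$ is neutral for both operations.

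For the second bound, take a path $v_1,\ldots,v_{d+1}$ from the root to a variable $x$, with $d\ge H(f)$. Then $f=\xi_1\circ\cdots\circ\xi_d(x)$, where the unary map $\xi_i$ is determined by the variables of $X_{v_i}\setminus X_{v_{i+1}}$.

Exchanging $\xi_i$ and $\xi_{i+1}$ gives a read-once function $g_i$ over $B$. It has the module $(X_{v_i}\setminus X_{v_{i+1}})\cup X_{v_{i+2}}$, so $g_i\ne f$ by Fact 1. Nonconstant unary maps commute. Hence a vector distinguishes $g_i$ from $f$ only if the first constant map on this vector is $\xi_i$ or $\xi_{i+1}$. So each vector detects at most two of $g_1,\ldots,g_{d-1}$. ■

**Theorem 3:** Let $B\subseteq B_l$, $l\ge2$. If $n\ge2$ and all blocks of $f$ have at most $\Delta$ inputs, then

$$T_{B_l}(f)\le\varepsilon^{-1}\Delta^{c}(\log_2n)^2\sum_KW_K(f),$$

where $c$ depends only on $l$.

The test will certify larger and larger restrictions of $f$. We first describe this sequence.

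**Prunings.** At each gate choose a *first* child, together with values of the other children that make the gate sensitive to the first one. Let $x(v)$ be the variable reached from a node $v$ by following first children. Proceeding from the leaves upwards, give a *base value* to $x(w)$ for every non-first child $w$, so that $w$ takes its chosen value. When all variables of $X_v$ except $x(v)$ have base values, $v$ computes a literal of $x(v)$.

A *pruning* of the tree is obtained by deleting all descendants of some nodes. Keep $x(v)$ free for each leaf $v$ of the pruning, and give base values to all other variables. The resulting restriction of $f$ depends on all its variables. Its tree is the pruning, with literals at the leaves. *Expanding* a leaf $u$ restores its children and frees the variables $x(w)$ of the non-first ones.

**Order of expansions.** Put $L=l+2$ and start from the pruning at depth $L$. The *anchor* of a gate of depth at least $L$ is its ancestor at distance $L$.

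There are stages $j=H(f),\ldots,1$. Stage $j$ expands the gates whose anchors lie in blocks of height $j$. Each step of the stage expands one more gate for every such block that has any left. The gates assigned to one block are taken in order of increasing depth. A block has fewer than $\Delta$ gates, so a stage has at most $\Delta^{L+1}$ steps.

Heights of blocks decrease strictly down the tree. This gives three properties:

- every gate is expanded after its parent;
- during stage $j$, all blocks of height greater than $j$ are fully present;
- just after a gate with anchor $v$ is expanded, the current subtree of $v$ has depth at most $L+1$.

**One step.** Fix a step of stage $j$. It expands leaves $u_1,\ldots,u_k$, whose anchors $v_1,\ldots,v_k$ have disjoint subtrees. Let $d_i$ be the grandparent of $u_i$, which is at distance $l$ below $v_i$. Let $I$ be the set of free variables before the step, $J_i$ the set freed at $u_i$, and $J=\bigcup J_i$. Denote the old and new restrictions by $\varphi(I)$ and $\varphi^+(I,J)$.

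From now on, $X_w$ refers to the pruning at hand, and a subscript $w$ on a function denotes the function computed at $w$.

**Lemma 7:** Substitute two different unary functions of $x(u_i)$ for the leaf $u_i$ in $\varphi_{d_i}$. The two results are nonconstant, and they are neither equal nor complementary.

*Proof:* Put $x=x(u_i)$. By Fact 1, the set $X_{d_i}\setminus\{x\}$ is not a module. Hence the two restrictions $x=0$ and $x=1$ of $\varphi_{d_i}$ are nonconstant and not complementary.

Each result of the substitution has one of these functions as a restriction, so it is nonconstant. The two results agree at an assignment where $\varphi_{d_i}$ is insensitive to $x$. At an assignment where it is sensitive to $x$, they differ for some value of $x$. ■

Let $\psi$ be either $\varphi^+$ or a restriction of $\varphi^+$ to $I$. In the latter case, $\psi$ is computed by the old pruning with a literal or a constant at each $u_i$. By Lemma 7, the function $\psi_w$ is nonconstant for every node $w$ other than the $u_i$ and their parents.

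Call a function $\gamma$ of the same variables *aligned* with $\psi$ if it is read-once over $B_l$ and the following holds. For every hole $w$ of a block of height greater than $j$, the set $X_w$ can be partitioned into common modules of $\gamma$ and $\psi_w$, each of which is a union of sets $X_t$ with $t$ at distance at most $l$ below $w$.

The next lemma runs small tests at all anchors in parallel. Put

$$\lambda=2^l\Delta^{l(L+1)},\qquad M_j=\frac{\lambda}{\varepsilon j}\sum_KW_K(f).$$

**Lemma 8:** For each $i$, let $A_i$ be a set of at most $\lambda$ assignments to $X_{v_i}$. There is a set of at most $M_j$ vectors with the following property. If an aligned function $\gamma$ agrees with $\psi$ on this set, then for each $i$ some restriction of $\gamma$ to $X_{v_i}$, or its negation, agrees with $\psi_{v_i}$ on $A_i$.

*Proof:* Call a block *active* if some $v_i$ lies in it or below it. For each active block $b$ we construct a set $M(b)$ of assignments to $X_b$ with two properties.

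1. For each kind $K$, at most $\lambda W_K(b)/(\varepsilon j)$ of its vectors give $\psi_b$ a value in $K$. Here $W_K(b)$ is computed in the full tree of $f$.
2. If $\gamma_b$ is, up to negation, a restriction of $\gamma$ to $X_b$ and agrees with $\psi_b$ on $M(b)$, then the conclusion holds for all anchors in or below $b$.

The root block then gives the lemma.

*A block with an anchor or with one active hole.* Suppose that $b$ contains $v_i$. Fix the variables of $X_b\setminus X_{v_i}$ so that $\psi_b$ becomes $\psi_{v_i}$ or its negation, and extend the vectors of $A_i$ by this assignment. Property 2 is immediate, and property 1 holds because $W_K(b)\ge j$.

If $b$ has exactly one active hole $w$, extend $M(w)$ in the same way. Both properties are inherited, since no negation occurs in the unate case.

*A block with at least two active holes.* Such a block has height greater than $j$. We first verify its structure.

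Extend $b$ by $l$ levels below each hole, stopping at leaves. Every bottom node $t$ of this extension computes a nonconstant function. Indeed, if $t$ lies below some $v_i$, it lies at distance at most $l$ from it. Fix all variables of $X_t$ but one so that $\psi_t$ becomes a literal. This defines a subcube $\mathcal C$ with at most $\Delta^{l+1}$ free variables, on all of which $\psi_b$ depends.

Include in $M(b)$ a checking test over $B_l$ for $\psi_b$ on $\mathcal C$. By Fact 2 it has at most $\lambda$ vectors, and it forces $\gamma_b=\psi_b$ on all of $\mathcal C$.

Partition $X_b$ into the block's own variables and the modules given by alignment. Write

$$\psi_b=\Psi\bigl((\psi_Q)_Q\bigr),\qquad \gamma_b=\Psi'\bigl((\gamma_Q)_Q\bigr),$$

where $Q$ runs over the parts. Each part contains a free variable of $\mathcal C$. By uniqueness of inner functions, we may choose signs so that $\gamma_Q=\psi_Q$ on $\mathcal C$. The tuple $(\psi_Q)_Q$ takes all values on $\mathcal C$, so $\Psi'=\Psi$.

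It follows that $\gamma_b$ is obtained from $h_b$ by substituting for each hole $w$ a function $\gamma_w$ of $X_w$ that agrees with $\psi_w$ on $\mathcal C$. Each $\gamma_w$ is nonconstant and is, up to negation, a restriction of $\gamma$. Moreover, an assignment taken from $\mathcal C$ gives any hole either desired value, in $\psi_b$ and $\gamma_b$ at the same time. We use such assignments for the holes that are not being tested.

Now fix a kind $K$. For a hole $w$, let $n_w$ be the number of vectors in $M(w)$ on which $\psi_w\in K$, with $n_w=0$ for inactive holes. If adjacent holes exist, choose a pair $w,w'$ maximizing $\min(n_w,n_{w'})$, and match that many of their vectors in pairs. Add the following vectors to $M(b)$.

- For each matched pair $(a,a')$, add a vector containing both $a$ and $a'$. Set the other inputs of $b$ according to (B), applied to the values $\psi_w(a)$ and $\psi_{w'}(a')$. A correct output forces both $\gamma_w(a)=\psi_w(a)$ and $\gamma_{w'}(a')=\psi_{w'}(a')$.
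- For each unmatched vector $a$ of kind $K$ at any hole, add a vector containing $a$. Set the other inputs so that $h_b$ is sensitive to this hole. A correct output forces the correct value on $a$.

Doing this for all kinds forces $\gamma_w=\psi_w$ on $M(w)$ for every active hole. This gives property 2.

The vectors added for $K$ give $\psi_b$ values in $K$, and their number is $C_b((n_w)_w)$. Since $C_b$ is monotone and homogeneous, the total for this kind is at most

$$\lambda+\frac\lambda{\varepsilon j}\,C_b\bigl((W_K(w))_w\bigr)=\frac\lambda{\varepsilon j}\Bigl(\varepsilon j+C_b\bigl((W_K(w))_w\bigr)\Bigr).$$

Two holes are active, so the second largest $W_K(w)$ is at least $j$. The last expression is thus at most $\lambda W_K(b)/(\varepsilon j)$. ■

**Lemma 9:** There is a set of $O(M_j\,\Delta\log n)$ vectors with the following property. Let $g(I,J)$ be read-once over $B_l$ and equal to $\varphi$ when $J$ has base values. If $g$ agrees with $\varphi^+$ on this set, then $g=\varphi^+$.

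*Proof:* Take a formula $G$ over $B_l$ for $g$ in which every variable of $I\cup J$ occurs exactly once. Gates of $G$ may ignore some of their inputs. The *trace* of a node of $G$ is the set of variables from $I$ below it. Each nonempty trace is a module of every restriction of $g$ to $I$, and in particular of $\varphi$.

*Alignment.* Let $w$ be a node of the old pruning. The maximal traces contained in $X_w$ partition it. Let $Q\ne X_w$ be one of them, and let $R$ be the smallest trace properly containing $Q$. Then $R$ is a disjoint union of at most $l$ traces, one of which is $Q$.

Since $R$ meets $X_w$ and is not contained in it, Fact 1 gives $R\supset X_w$. By Fact 1 again, every $X_t$ with $Q\subsetneq X_t\subseteq X_w$ is a union of some of these at most $l$ traces. The sets $X_t$ of this form make up a chain, so there are fewer than $l$ of them.

Therefore $Q$ is the set of one node, or a union of the sets of children of one flat gate, at distance at most $l$ below $w$. Such a set remains a module when the functions at the leaves are changed. So for every assignment to $J$, the restriction of $g$ is aligned with the corresponding restriction of $\varphi^+$.

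Apply this to $w=v_i$, and let $Q_i$ be the part containing $x(u_i)$. Then $X_{d_i}\subseteq Q_i\subseteq X_{v_i}$. Choose a node $\nu_i$ of $G$ with trace $Q_i$. The subformulae at $\nu_1,\ldots,\nu_k$ are pairwise disjoint, because their traces are nonempty and disjoint.

*Locating the new variables.* We force all of $J_i$ to lie below $\nu_i$. Fix a positive integer $e<\Delta$. Let $N$ be the set of indices $i$ with $|J_i|\ge e$, and let $y_i$ be the $e$th variable of $J_i$.

The gate at $u_i$ depends on all its inputs. So there is an assignment $c$ to $J$ such that, for each $i\in N$, flipping $y_i$ changes the unary function of $x(u_i)$ computed at $u_i$. For $N'\subseteq N$, let $c(N')$ be $c$ with the variables $y_i$, $i\in N'$, flipped.

Under $c(N')$, the node $d_i$ computes one of two functions, according to whether $i\in N'$. By Lemma 7, at most six assignments to $X_{d_i}$ witness that these two functions are nonconstant, unequal and not complementary. Extend them by one common assignment to $X_{v_i}\setminus X_{d_i}$ that makes $v_i$ sensitive to $d_i$. Call the resulting set $A_i$, and put $A_i=\varnothing$ for $i\notin N$.

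Apply Lemma 8 with these sets to the restriction of $\varphi^+$ by $c(N')$, for each of the following $O(\log n)$ sets $N'$:

- the empty set;
- the whole set $N$;
- each set of indices in $N$ having a prescribed binary digit in a prescribed position.

Let $N'$ be one of these sets, and let $i\in N'$. We claim that some $y_{i'}$ with $i'\in N'$ lies below $\nu_i$. Otherwise $\nu_i$ computes the same function of $Q_i$ under $c(\varnothing)$ and $c(N')$. The vectors of $A_i$ differ only inside $Q_i$. So on $A_i$, both restrictions supplied by Lemma 8 are unary functions of the output of $\nu_i$. Being nonconstant, they are equal or complementary on $A_i$. This contradicts the choice of $A_i$.

For $N'=N$, the claim says that each of $|N|$ disjoint subformulae contains at least one of the $|N|$ variables $y_i$. So each contains exactly one. The other sets $N'$ show that the index of the variable below $\nu_i$ has the same binary digits as $i$. Hence this variable is $y_i$.

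Repeat this for every $e$. The variables below $\nu_i$ are then exactly $Q_i\cup J_i$.

*Identifying the subformulae.* At the base values of $J$, the node $\nu_i$ computes an inner function of the module $Q_i$ of $\varphi$. Thus $g$ is obtained from $\varphi$ by replacing these inner functions with functions of $Q_i\cup J_i$.

As $Q_i\subseteq X_{v_i}$, the function $g$ is computed by the old pruning with the subtree of each $v_i$ replaced by some function $g_i$ of its variables and $J_i$. This function equals $\varphi_{v_i}$ at the base values of $J_i$. In particular, $g$ is aligned with $\varphi^+$, with partitions consisting of a single part.

Apply Lemma 8 once more, with $\psi=\varphi^+$ and with $A_i$ a checking test for $\varphi^+_{v_i}$ over $B_l$. This function has at most $\Delta^{L+1}$ variables, so Fact 2 gives $|A_i|\le\lambda$. Every restriction of $g$ to the variables of $g_i$ is read-once over $B_l$ and is a unary function of $g_i$. We conclude that $g_i$ is $\varphi^+_{v_i}$ or its negation. The base values exclude the negation, and so $g=\varphi^+$. ■

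*Proof of Theorem 3:* Take a test of size at most $\lambda$ for the initial pruning, and add the sets of Lemma 9 for all steps. Complete every vector with base values. By induction on the steps, an alternative that passes this test agrees with $f$ on each restriction in the sequence. The last of these is $f$ itself. The number of vectors is at most

$$\lambda+\sum_{j=1}^{n}\Delta^{L+1}\cdot O(\Delta\log n)\cdot\frac{\lambda}{\varepsilon j}\sum_KW_K(f),$$

which gives the stated bound. ■

*Proof of Theorem 1:* Choose $l\ge2$ with $B'\subseteq B_l$, so that $T_B(f)\le T_{B'}(f)\le T_{B_l}(f)$. By Lemma 3(a) we may take $\Delta=O(\log n)$. Since $\alpha(p)$ is increasing, Theorems 2 and 3 give the upper bound. The lower bound follows from Theorem 2 and Lemma 6. If $p(B)>0$, use $V_K$ for a kind with $p_K=p(B)$. If $p(B)=0$, use $H$. ■

**Corollary 1:** Almost all read-once functions of $n$ variables over the following bases have checking test complexity $n^{\alpha+o(1)}$.

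| Basis | $p(B)$ | $\alpha$ |
|---|---|---|
| $\{\wedge,\vee\}$, $\{\wedge,\vee,\neg\}$, $\{\vee,\oplus\}$ | $1/2$ | $\approx0.815$ |
| $B_2$ | $(5-\sqrt5)/10$ | $\approx0.705$ |
| $\{0,1,\wedge,\vee,\neg,\ xyz\vee\bar x\bar y\bar z\}$ | $0$ | $1/2$ |

For $B_l$, the exponent tends to $1/2$ as $l\to\infty$.

*Proof:* Adding constants to $\{\wedge,\vee\}$ or $\{\wedge,\vee,\neg\}$ adds only two functions, so it changes the complexity by at most $2$. In the first row $m=\chi=1$ and $\Pi=0$, which gives $p(B)=1/2$.

For $B_2$ we have $m=2$, $\chi=1$ and $\Pi=0$. The equation $D'(\sigma)=1$ becomes $4\sigma^2+2\sigma=1$, so $\sigma=(\sqrt5-1)/4$. Substitution in (4) gives the stated value.

The third basis is binate. It has $\chi=0$, and all pairs of inputs of its prime gates are adjacent.

For $B_l$, almost all functions of $r$ variables are prime and have their first two variables adjacent. So $\pi_r$ grows doubly exponentially, and the ratio of the $r$th coefficients of $\Pi_K$ and $\Pi$ tends to zero. As $l\to\infty$, we get $\sigma\to0$, $\Pi'(\sigma)\to1$ and $\Pi''(\sigma)\ge\Pi'(\sigma)/\sigma\to\infty$. Hence $p(B_l)\to0$. ■

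## VI. Discussion

We found the exponent of checking test complexity for almost all read-once functions over every admissible basis. It depends only on the basis from which the target is drawn. Allowing the alternatives any further finite set of gates leaves it unchanged.

Typical and worst-case complexity can move in opposite directions. Over $B_l$, the hardest function needs $\Theta(n^l)$ vectors, while the typical exponent approaches $1/2$. The proof of Lemma 2 suggests why. The number $p_K$ measures how often two variables of a large tree meet at a gate that cannot test their branches together. Rich bases have few such gates.

Two questions remain open. The first is the factor $n^{o(1)}$. When $p(B)>0$, the scaling limit in [1] makes it natural to ask whether $T_B(f)/n^{\alpha}$ converges in distribution, or whether locating the variables really costs an unbounded factor.

The second concerns bases without constants other than those in Corollary 1. Theorem 3 still bounds the complexity of their individual functions, since constants can be added to the basis. Their trees, however, need not be counted by (2), so the typical values of $W$ and $V$ require a separate argument.
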